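\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\no}[1]{{:}#1{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On reducing the rank of the external source in self-dual and general $\beta$ random matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Baik and Wang expressed the gap probabilities of a Hermitian matrix model with external source of rank $m$ through models of rank $1$.
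We prove a counterpart for quaternion self-dual matrices ($\beta=4$) with a general rapidly decaying weight: the rank $m$ case is obtained by applying an explicit differential operator to a Pfaffian built from rank $1$ and rank $2$ cases.
We then decide, for every $\beta>0$, whether a finite reduction exists.
Fix $m\ge2$ distinct non-zero source eigenvalues. We count how many gap probabilities of rank less than $m$, or derivatives of them in the source, are needed to determine the rank $m$ gap probability of an arbitrary finite union of intervals in dimension $d$.
This number is bounded in $d$ if $\beta=2$, or if $\beta=4$ and $m\ge3$. It has exact order $d$ in the remaining cases with $\beta$ even. It is infinite for all other $\beta$, including the real symmetric case.
\end{abstract}

\section{Introduction}

This paper is about the possibility of computing a random matrix model with external source of rank $m$ from models whose source has smaller rank.
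For Hermitian matrices, Baik and Wang found a determinantal identity that reduces rank $m$ to rank $1$. They used it in \cite{BW-II} to study the top eigenvalues of spiked models, and in \cite{BW} they derived it from the discrete KP hierarchy.
The identity is useful for asymptotics because its size does not grow with the dimension.
We prove an identity with the same feature for quaternion self-dual matrices. We also show that, in a sense made precise in Theorem~\ref{thm:class}, these are the only two values of the Dyson index $\beta>0$ that admit one.

\bigskip

The model is as follows. Let $W$ be a nonnegative piecewise-continuous function on $\R$, not almost everywhere zero, with $\int e^{cx}W(x)dx<\infty$ for all $c\in\R$.
Let $\beta=2\theta>0$ and $\Delta(x):=\prod_{j<k}(x_k-x_j)$.
The Dunkl operators in the variables $a=(a_1,\dots,a_d)$ are
\begin{equation}\label{eq:dunkl}
T_j^{(\theta)}:=\frac{\partial}{\partial a_j}+\theta\sum_{k\ne j}\frac{1}{a_j-a_k}(1-s_{jk}),
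\end{equation}
where $s_{jk}$ exchanges $a_j$ and $a_k$. They commute. The Dunkl kernel $\Psi(a,\lambda)$ is the entire function defined by $T_j^{(\theta)}\Psi=\lambda_j\Psi$ and $\Psi(0,\lambda)=1$. Its symmetrization
\[
B_d(a;\lambda):=\frac1{d!}\sum_{\sigma\in S_d}\Psi(a,\sigma\lambda)
\]
is the hypergeometric function ${}_0F_0^{(2/\beta)}(a,\lambda)$, see \cite{BF}. For a measure $\mu$ on $\R$ put
\begin{equation}\label{eq:Z}
Z_d(a;\mu):=\frac1{d!}\int_{\R^d}|\Delta(\lambda)|^\beta B_d(a;\lambda)\prod_{j=1}^d d\mu(\lambda_j),
\qquad Z_d(a):=Z_d(a;W\,dx).
\end{equation}
For real $a$, the $\beta$-external source model of Wang \cite{Wang} is the probability density proportional to $|\Delta(\lambda)|^\beta B_d(a;\lambda)\prod_jW(\lambda_j)$.
For $\beta=1,2,4$ it describes the eigenvalues of a real symmetric, Hermitian or quaternion self-dual matrix $M$ with density proportional to $e^{\Re\Tr(AM)}\prod_jW(\lambda_j)$, where the source $A$ has eigenvalues $a_1,\dots,a_d$.
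When fewer than $d$ source eigenvalues are listed, the others are zero.

For a Borel set $E\subset\R$ and $s\in\CC$ we consider
\begin{equation}\label{eq:E}
\fE_d(a_1,\dots,a_m;E;s):=\mathbb{E}\bigg[\prod_{j=1}^d(1-s\chi_E(\lambda_j))\bigg]
=\frac{Z_d(a;(1-s\chi_E)W\,dx)}{Z_d(a)}.
\end{equation}
At $s=1$ this is the probability that $E$ contains no eigenvalue.
For $\beta=2$ and distinct non-zero $a_k$, the identity of Baik and Wang \cite[Theorem 1.1]{BW} reads
\begin{equation}\label{eq:BW}
\frac{\fE_d(a_1,\dots,a_m;E;s)}{\fE_d(E;s)}
=\frac{\det\Big[\mathbf\Gamma_{d-j}(a_k)\frac{\fE_{d-j+1}(a_k;E;s)}{\fE_{d-j+1}(E;s)}\Big]_{j,k=1}^m}{\det[\mathbf\Gamma_{d-j}(a_k)]_{j,k=1}^m},
\end{equation}
where $\mathbf\Gamma_j(a)$ is the integral of $e^{ax}W(x)$ against the $j$th orthonormal polynomial of $W$.

To state the identity for $\beta=4$ we need a differential operator in $a_1,\dots,a_m$.
Take the operators \eqref{eq:dunkl} in these $m$ variables, expand $\Delta(a)^{-1}\Delta(T_1^{(\theta)},\dots,T_m^{(\theta)})$, move all transpositions to the right, and delete them. Call the result $\cS_\theta$; this is a shift operator in the sense of Opdam \cite{Opdam}. For integer $\theta\ge1$ set
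\begin{equation}\label{eq:D}
\cD_m:=\cS_{\theta-1}\cdots\cS_2\,\cS_1\circ\Delta(a)^{-1}.
\end{equation}
For $\beta=4$ this is $\cS_1\circ\Delta(a)^{-1}$, an operator of order $m(m-1)/2$ that depends on neither $d$ nor $W$.

\begin{thm}\label{thm:pf}
Let $\beta=4$, $2\le m\le d$ and $n:=d-\lceil m/2\rceil$. Define
\begin{align}
G_s(a)&:=a^{2n+1}Z_{n+1}(a)\,\fE_{n+1}(a;E;s),\label{eq:G}\\
K_s(a,b)&:=(b-a)\int_0^a(v-u)(uv)^{2n-1}Z_{n+1}(u,v)\,\fE_{n+1}(u,v;E;s)\,du,\label{eq:K}
\end{align}
where $v=a+b-u$. The function $K_s$ is antisymmetric. For even $m$ let $\mathbf K_s:=[K_s(a_j,a_k)]_{j,k=1}^m$. For odd $m$ let $\mathbf K_s$ be this matrix bordered antisymmetrically by a first row $(0,G_s(a_1),\dots,G_s(a_m))$. Then, for distinct non-zero real $a_1,\dots,a_m$,
\begin{equation}\label{eq:main}
\fE_n(E;s)^{\lceil m/2\rceil-1}\,\fE_d(a_1,\dots,a_m;E;s)=\frac{\cD_m\Pf\mathbf K_s}{\cD_m\Pf\mathbf K_0}.
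\end{equation}
\end{thm}

Equal or vanishing $a_k$ are covered by taking limits. The right-hand side contains only models of rank $1$ and $2$, all of dimension $n+1$.
The integral in \eqref{eq:K} is a convenience: we show in Proposition~\ref{prop:local} that the numerator depends only on finitely many derivatives of $\fE_{n+1}$ at the sources $a_j$ and $(a_j,a_k)$.

One may ask whether rank $2$ is really needed here, and whether other $\beta$ have identities of their own.
By a \emph{datum of rank less than $m$} we mean a function
\begin{equation}\label{eq:datum}
E\longmapsto\partial_b^\alpha\,\fE_n(b_1,\dots,b_r;E;1),
\end{equation}
where the dimension $n\ge1$, the rank $0\le r\le\min(n,m-1)$, the point $b\in\R^r$ and the multi-index $\alpha$ are arbitrary but fixed.
A family of data \emph{determines} $\fE_d(a_1,\dots,a_m;\cdot\,;1)$ if any two finite unions of intervals, possibly unbounded, on which all these data agree give the same value of $\fE_d(a_1,\dots,a_m;\cdot\,;1)$.
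Let $\cN_d\le\infty$ be the smallest size of a finite determining family.
The family may depend on $\beta$, $W$, $d$ and $a$, and nothing is assumed about the form of the resulting formula.

\begin{thm}\label{thm:class}
Let $\beta>0$, $2\le m\le d$, and let $a_1,\dots,a_m$ be distinct non-zero real numbers. For every weight $W$ as above the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\beta=2$, or if $\beta=4$ and $m\ge3$, then $\cN_d$ is bounded by a constant depending only on $m$.
\item If $\beta\in\{6,8,10,\dots\}$, or if $\beta=4$ and $m=2$, then $cd\le\cN_d\le Cd$, with positive constants depending only on $\beta$ and $m$. In the latter case $\cN_d\ge d+1$.
\item If $\beta$ is not an even integer, then $\cN_d=\infty$.
\end{enumerate}
\end{thm}

Thus rank $2$ cannot be removed from \eqref{eq:main} without making the formula grow with $d$.
Part (c) includes real symmetric matrices, even with the Gaussian weight. This is in contrast with the models without source, where $\beta=1$ and $\beta=4$ have parallel Pfaffian structures \cite{AvM,BS}.

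\begin{rmk}
Theorem~\ref{thm:class} concerns formulas that hold for all finite unions of intervals and use finitely many data. It does not exclude formulas valid only for half-lines, or formulas that integrate over a continuum of sources. Some finiteness condition is necessary, because the whole function $b\mapsto\fE_1(b;E;1)$ determines the measure $(1-\chi_E)W\,dx$.
\end{rmk}

The earlier reductions for a general weight that we know of all concern $\beta=2$. Besides \eqref{eq:BW}, there is Baik's formula for the correlation kernel \cite{Baik}, recently extended to general perfect systems of multiple orthogonal polynomials by Gharakhloo, Kosmakov and Miyahara \cite{GKM}.
For $\beta=1,4$, Wang \cite{Wang} treated rank $1$ with one-band polynomial potentials, and Bloemendal and Vir\'ag \cite{BV} found the edge limits in any finite rank for Gaussian and Wishart matrices.
Our proof of Theorem~\ref{thm:pf} combines Onatski's contour integral \cite{Onatski}, the shift operator, and the Pfaffian structure of averages of characteristic polynomials, for which see Borodin and Strahov \cite{BS}. That $B_d$ is elementary for even $\beta$ is well known \cite{CV,BH}.
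The lower bounds in Theorem~\ref{thm:class} use monodromy when $\beta$ is not even, and the geometric rank of tensors \cite{KMZ} when it is.

\section{Proof}

Throughout, $\ell:=m(m-1)/2$. In displayed identities, $c$ denotes a non-zero constant that depends only on $\beta$, the dimension and the rank, and may change from line to line.

We first collect known facts. The Dunkl kernel satisfies $\Psi(a,\lambda)=\Psi(\lambda,a)=\Psi(\sigma a,\sigma\lambda)$. It is positive for real arguments, and $|\Psi(a,\lambda)|\le\max_\sigma e^{\Re a\cdot\sigma\lambda}$ for real $\lambda$; see \cite{Rosler}. So $Z_d(a)$ is entire, and positive for real $a$.
The Jack series of ${}_0F_0^{(2/\beta)}$ \cite{BF} gives, when only one $\lambda_j$ is non-zero,
\begin{equation}\label{eq:onerow}
B_d(a;x,0,\dots,0)=\sum_{k\ge0}\frac{\Gamma(d\theta)\,g_k(a)}{\Gamma(d\theta+k)}x^k,
\qquad\sum_{k\ge0}g_k(a)u^k=\prod_j(1-a_ju)^{-\theta}.
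\end{equation}
The shift principle (\cite{Opdam}; see \cite[Proposition 1.4]{Dunkl}) states that, in $m$ variables and with the parameter displayed,
\begin{equation}\label{eq:shift}
\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\Psi^{(\theta)}(a,\sigma z)=c\,\Delta(a)\Delta(z)B_m^{(\theta+1)}(a;z).
\end{equation}
For integer $\theta$ and $a=(a_1,\dots,a_m)$, Onatski's formula \cite[Section 3]{Onatski} is
\begin{equation}\label{eq:onatski}
\prod_{k=1}^ma_k^{(d-m+1)\theta-1}B_d(a;\lambda)=c\oint B_m(a;z)\Delta(z)^{\beta}\prod_{k=1}^m\prod_{j=1}^d(z_k-\lambda_j)^{-\theta}\,d^mz,
\end{equation}
where each $z_k$ encircles all the $\lambda_j$.

Since $\Delta(T^{(\theta)})\Psi(a,\sigma z)=\operatorname{sgn}(\sigma)\Delta(z)\Psi(a,\sigma z)$, formula \eqref{eq:shift} gives $\cS_\theta B_m^{(\theta)}=c\,\Delta(z)^2B_m^{(\theta+1)}$. At $\theta=1$ we have the Harish-Chandra--Itzykson--Zuber formula $\det[e^{a_jz_k}]=c\,\Delta(a)\Delta(z)B_m^{(1)}(a;z)$. Hence, for integer $\theta$,
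\begin{equation}\label{eq:Ddet}
\cD_m\det[e^{a_jz_k}]_{j,k=1}^m=c\,\Delta(z)^{\beta-1}B_m(a;z).
\end{equation}
Insert this in \eqref{eq:onatski}. All terms of the determinant contribute equally, so
\begin{equation}\label{eq:key}
\prod_{k=1}^ma_k^{(d-m+1)\theta-1}B_d(a;\lambda)=c\,\cD_m\oint e^{a\cdot z}\Delta(z)\prod_{k=1}^m\prod_{j=1}^d(z_k-\lambda_j)^{-\theta}\,d^mz.
\end{equation}
The coefficients of $\cS_\theta$ lie in $\CC[a,\Delta(a)^{-1}]$, and its principal part is $\Delta(a)^{-1}\Delta(\partial_a)$. Therefore
\begin{equation}\label{eq:P}
\cD_me^{a\cdot z}=P(a,z)e^{a\cdot z},\qquad P(a,z)=\Delta(a)^{-\theta}\Delta(z)^{\theta-1}+(\text{lower degree in }z),
\end{equation}
with $P\in\CC[a,\Delta(a)^{-1},z]$.

\subsection{Pfaffian identity}

In this subsection $\beta=4$ and $\mu=(1-s\chi_E)W\,dx$, and the notation is that of Theorem~\ref{thm:pf}. By \eqref{eq:E}, the products $Z_{n+1}\fE_{n+1}$ in \eqref{eq:G} and \eqref{eq:K} equal $Z_{n+1}(\,\cdot\,;\mu)$.

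\begin{prop}\label{prop:pf}
The function $K_s$ is antisymmetric, and
\begin{equation}\label{eq:pfZ}
Z_n(\mu)^{\lceil m/2\rceil-1}\prod_{k=1}^ma_k^{2d-2m+1}\,Z_d(a;\mu)=c\,\cD_m\Pf\mathbf K_s.
\end{equation}
\end{prop}

\begin{proof}
Let $(f_1,\dots,f_{2d})=(1,x,\dots,x^{2d-m-1},e^{a_1x},\dots,e^{a_mx})$. For distinct $x_1,\dots,x_{2d}$,
\[
\frac1{(2\pi i)^m}\oint e^{a\cdot z}\Delta(z)\prod_{k=1}^m\prod_{j=1}^{2d}(z_k-x_j)^{-1}d^mz=\pm\frac{\det[f_i(x_j)]}{\Delta(x)}.
\]
Indeed, the sum of the residues is the Laplace expansion of the right-hand side along the last $m$ rows. As $x_{2j-1},x_{2j}\to\lambda_j$, the left-hand side becomes a multiple of the integral in \eqref{eq:key}, and the right-hand side tends to $\pm\det[f_i(\lambda_j),f_i'(\lambda_j)]/\Delta(\lambda)^4$.
By de Bruijn's formula \cite{deBruijn},
\[
\frac1{d!}\int\det[f_i(\lambda_j),f_i'(\lambda_j)]\prod_jd\mu(\lambda_j)=\Pf\Big[\int(f_if_j'-f_i'f_j)\,d\mu\Big]=:[f_1,\dots,f_{2d}].
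\]
Integrating \eqref{eq:key} therefore gives, for all $1\le m\le d$,
\begin{equation}\label{eq:big}
\prod_{k=1}^ma_k^{2d-2m+1}\,Z_d(a;\mu)=c\,\cD_m[1,x,\dots,x^{2d-m-1},e^{a_1x},\dots,e^{a_mx}].
\end{equation}

Let $\mathbf x$ be the list $1,x,\dots,x^{2n-1}$. Note that $n\ge1$, and that $[\mathbf x]=Z_n(\mu)$ by de Bruijn's formula. The Pfaffian form of Sylvester's identity \cite{Knuth} is
\begin{equation}\label{eq:sylv}
[\mathbf x]^{r-1}\,[\mathbf x,h_1,\dots,h_{2r}]=\Pf\big([\mathbf x,h_i,h_j]\big)_{i,j=1}^{2r}.
\end{equation}
We apply it to \eqref{eq:big} with $r=\lceil m/2\rceil$. The $h_i$ are the $m$ exponentials, preceded by $x^{2n}$ when $m$ is odd. It remains to identify the entries.

Formula \eqref{eq:big} in rank $1$ and dimension $n+1$ says that $[\mathbf x,x^{2n},e^{ax}]=c\,G_s(a)$.
Next write $[\mathbf x,e^{ax},e^{bx}]=(b-a)k(a,b)$, with $k$ entire and symmetric. We have $k(0,b)=0$, because $\mathbf x$ contains the function $1$. Since $\cD_2=(b-a)^{-1}(\partial_b-\partial_a)\circ(b-a)^{-1}$, formula \eqref{eq:big} in rank $2$ and dimension $n+1$ says that
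\begin{equation}\label{eq:kode}
(\partial_a-\partial_b)k(a,b)=c\,(b-a)(ab)^{2n-1}Z_{n+1}(a,b;\mu).
\end{equation}
Integration along the segment from $(0,a+b)$ to $(a,b)$ gives $(b-a)k(a,b)=c\,K_s(a,b)$. In particular $K_s$ is antisymmetric. All terms of the Pfaffian contain the same number of factors $G_s$ and of factors $K_s$, so the constants factor out.
\end{proof}

\begin{prop}\label{prop:local}
At a point $a$ with distinct real coordinates, $\cD_m\Pf\mathbf K_s$ is a polynomial, with coefficients independent of $E$ and $s$, in the derivatives of order at most $\ell$ of $\fE_{n+1}(\,\cdot\,;E;s)$ at the $a_j$ and of $\fE_{n+1}(\,\cdot\,,\cdot\,;E;s)$ at the $(a_j,a_k)$.
\end{prop}

\begin{proof}
Apply $\partial_{z_2}-\partial_{z_1}$ to \eqref{eq:Ddet} and put $z_1=z_2$, keeping $z_2,\dots,z_m$ distinct. The right-hand side vanishes because of the factor $\Delta(z)^3$. Distinct exponentials in $a$ are linearly independent over the rational functions, so the coefficient of each exponential on the left vanishes. This means that, for each pair $i<j$,
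\begin{equation}\label{eq:gauge}
\cD_m\big[(a_j-a_i)\,f\big(a_i+a_j,(a_k)_{k\ne i,j}\big)\big]=0
\end{equation}
when $f$ is the exponential of a generic linear form, and by continuity of any linear form. Differentiation in the coefficients of the form gives \eqref{eq:gauge} for polynomials $f$. As $\cD_m$ has finite order, it holds for all smooth $f$.

Fix the point $a^0$. The Pfaffian is affine in its $(i,j)$ entry, with a coefficient independent of $a_i$ and $a_j$. By \eqref{eq:gauge} we may therefore, one pair at a time, subtract from $k(a_i,a_j)$ any smooth function of $a_i+a_j$. We choose it so that the difference vanishes on the line $a_j-a_i=a_j^0-a_i^0$. The difference still satisfies \eqref{eq:kode}. Its derivatives along the line vanish at $(a_i^0,a_j^0)$, and its derivatives containing $\partial_{a_i}-\partial_{a_j}$ are given by \eqref{eq:kode}. Since $\cD_m$ has order $\ell$, the claim follows.
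\end{proof}

\subsection{Dependence of gradients}\label{sec:grad}

We return to general $\beta$ and prepare the lower bounds. From now on $m\ge2$ and $a_1,\dots,a_m$ are fixed, real, distinct and non-zero. In this subsection and the next two we suppose that $R<\infty$ data of rank less than $m$ determine $\fE_d(a;\cdot\,;1)$.

By Leibniz's rule the $i$th datum is the value at $\mu=(1-\chi_E)W\,dx$ of a functional
\begin{equation}\label{eq:F}
F_i(\mu)=\int_{\R^{n_i}}|\Delta(\lambda)|^\beta\phi_i(\lambda)\prod_jd\mu(\lambda_j),
\end{equation}
where $\phi_i$ is a linear combination of $b$-derivatives of $B_{n_i}(b;\lambda)$ at one point $b^{(i)}\in\R^{n_i}$. This point has fewer than $m$ non-zero coordinates. So
\begin{equation}\label{eq:miss}
\text{for each $i\ge1$ there is $k(i)$ such that $a_{k(i)}$ is not a coordinate of $b^{(i)}$.}
\end{equation}
Put $F_0(\mu):=Z_d(a;\mu)$, which also has the form \eqref{eq:F}. The gradient $F_i'(\mu;x)$ is $n_i$ times the integral \eqref{eq:F} with $\lambda_1=x$ fixed instead of integrated. Choose a compact interval $\Omega$ of positive length on which $W$ is continuous and positive.

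\begin{lem}\label{lem:grad}
After reordering the data, there is $r\le R$ with the following properties. For some finite positive measure $\mu$ on $\Omega$, the functions $F_1'(\mu;\cdot),\dots,F_r'(\mu;\cdot)$ are linearly independent on $\Omega$. For every such measure, $F_0'(\mu;\cdot),\dots,F_r'(\mu;\cdot)$ are linearly dependent on $\Omega$.
\end{lem}

\begin{proof}
Let $r$ be the maximum over $\mu$ of the rank of $F_1'(\mu;\cdot),\dots,F_R'(\mu;\cdot)$ on $\Omega$, and reorder so that the first $r$ attain it. Suppose that the second assertion fails. Then $\det[F_i'(\mu;x_j)]_{i,j=0}^r\ne0$ for some $\mu$ and some interior points $x_0,\dots,x_r$ of $\Omega$.

Consider the finite unions $X$ of disjoint closed intervals in the interior of $\Omega$ that have $x_0,\dots,x_r$ among their right endpoints. Positive multiples of the measures $\chi_XW\,dx$ approximate every finite positive combination of point masses, so they are weakly dense. The determinant is weakly continuous and homogeneous in $\mu$. We may thus take $\mu=\chi_XW\,dx$, which corresponds to $E=\R\setminus X$.

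Now move the endpoints $x_0,\dots,x_r$. Each $F_i$ becomes a $C^1$ function of them, with $\partial F_i/\partial x_j=W(x_j)F_i'(\mu;x_j)$. Hence $F_0,\dots,F_r$ are local coordinates, and there is a curve along which $F_1,\dots,F_r$ are constant and $F_0$ is not. By the maximality of $r$, the differentials of $F_{r+1},\dots,F_R$ lie in the span of those of $F_1,\dots,F_r$. So all the data are constant along the curve, a contradiction.
\end{proof}

\subsection{Monodromy}

\begin{prop}\label{prop:mono}
If finitely many data determine $\fE_d(a;\cdot\,;1)$, then $\theta$ is an integer.
\end{prop}

\begin{proof}
Let $\mathcal C_k$ be the linear span of the components of all solutions on $(0,\infty)$ of all systems
\begin{equation}\label{eq:system}
xU'(x)=(xA_1+A_0)U(x),
\end{equation}
where $A_0,A_1$ are constant matrices and $a_k$ is not an eigenvalue of $A_1$. This space is stable under multiplication by any real power of $x$.

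\emph{Step 1.} Fix $i\ge1$, write $n=n_i$, and let $y_2,\dots,y_n\in\R$. We claim that every Taylor coefficient at $\epsilon=0$ of
\[
\prod_{j=2}^n(x-\epsilon y_j)^\beta\,\phi_i(x,\epsilon y_2,\dots,\epsilon y_n)
\]
lies in $\mathcal C_{k(i)}$. The functions $\Psi_\sigma=\Psi(\sigma b,\lambda)$ satisfy
\[
\partial_{\lambda_1}\Psi_\sigma=(\sigma b)_1\Psi_\sigma-\theta\sum_{j\ge2}\frac{\Psi_\sigma-\Psi_{s_{1j}\sigma}}{\lambda_1-\lambda_j}.
\]
Form the vector of all their $b$-derivatives up to a sufficient order, at $b=b^{(i)}$ and $\lambda=(x,\epsilon y)$, and multiply it by $\prod_j(x-\epsilon y_j)^\beta$. The result $V$ satisfies $\partial_xV=\big(A+\sum_jC_j/(x-\epsilon y_j)\big)V$ with constant matrices. The matrix $A$ is triangular, with coordinates of $b^{(i)}$ on its diagonal. Writing $V=\sum_p(\epsilon/x)^pU_p(x)$, we find
\[
xU_p'=(xA+p)U_p+\sum_{q=0}^p\Big(\sum_jy_j^qC_j\Big)U_{p-q}.
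\]
So $(U_0,\dots,U_p)$ solves a system \eqref{eq:system}, and the claim follows from \eqref{eq:miss}.

\emph{Step 2.} We show that
\begin{equation}\label{eq:insum}
B_d(a;x,0,\dots,0)\in\mathcal C_1+\dots+\mathcal C_m.
\end{equation}
By Lemma~\ref{lem:grad} and continuity, there are distinct interior points $y_1,\dots,y_N$, $x_1,\dots,x_r$ of $\Omega$, with $N\ge d$, and weights $w_j>0$ such that $\mu=\sum_jw_j\delta_{y_j}$ satisfies $\det[F_i'(\mu;x_j)]_{i,j=1}^r\ne0$. Add a point $x_0$ to the right of all the others. The determinant $\det[F_i'(\mu;x_j)]_{i,j=0}^r$ is real analytic in the $N+r+1$ points as long as their order on $\R$ is unchanged. It vanishes when they lie in $\Omega$, and hence for all points in this order.

Multiply all points except $x=x_0$ by a small $\epsilon>0$, and call the new measure $\mu_\epsilon$. Expansion along the column of $x$ gives
\begin{equation}\label{eq:rel}
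\sum_{i=0}^rc_i(\epsilon)F_i'(\mu_\epsilon;x)=0
\end{equation}
for each $x>0$ and all small $\epsilon$. Each $c_i$ is a real power of $\epsilon$ times an entire function, and $c_0(1)\ne0$. Each $F_i'(\mu_\epsilon;x)$ is a real power of $\epsilon$ times a convergent power series in $\epsilon$. For $i\ge1$ the coefficients of this series lie in $\mathcal C_{k(i)}$, by Step 1. For $i=0$ its constant term is a positive multiple of $x^{\beta(d-1)}B_d(a;x,0,\dots,0)$. Taking in \eqref{eq:rel} the coefficient of the lowest power of $\epsilon$ that occurs in $c_0F_0'$, we obtain \eqref{eq:insum}.

\emph{Step 3.} Solutions of \eqref{eq:system} grow at most like a power at $0$ and at most exponentially at $\infty$. Multiply the decomposition \eqref{eq:insum} by $x^{p+d\theta-1}$, with an integer $p$ so large that all solutions involved become $O(x)$ at $0$. Then take Laplace transforms near a large real $\zeta_0$. A system \eqref{eq:system} becomes
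\begin{equation}\label{eq:okubo}
(\zeta-A_1)\hat U'(\zeta)=-(A_0+1)\hat U(\zeta).
\end{equation}
Let $\Sigma$ consist of $0$, the $a_k$, and the eigenvalues of the finitely many matrices $A_1$ that occur. Let $\gamma_k$ denote analytic continuation along a loop in $\CC\setminus\Sigma$ that goes from $\zeta_0$ to a point near $a_k$, circles $a_k$ once, and returns the same way.
The span of the components of the solutions of \eqref{eq:okubo} is stable under every $\gamma_j$. It is fixed pointwise by $\gamma_k$ if $a_k$ is not an eigenvalue of $A_1$. So $(\gamma_1-1)\cdots(\gamma_m-1)$ annihilates the transform of every term of the decomposition.

On the other hand, by \eqref{eq:onerow} the transform of $x^{p+d\theta-1}B_d(a;x,0,\dots,0)$ is the non-zero function
\[
\Gamma(d\theta)(-\partial_\zeta)^p\Big[\zeta^{-(d-m)\theta}\prod_{k=1}^m(\zeta-a_k)^{-\theta}\Big],
\]
which each $\gamma_k$ multiplies by $e^{-2\pi i\theta}$. Hence $(e^{-2\pi i\theta}-1)^m=0$.
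\end{proof}

\subsection{Geometric rank}

In this subsection and the next two, $\theta$ is an integer. The geometric rank of an $m$-linear form $\cT$ on finite-dimensional complex spaces is
\[
\GR(\cT):=\operatorname{codim}\{(v_2,\dots,v_m):\cT(\,\cdot\,,v_2,\dots,v_m)=0\}.
\]
We use three of its properties from \cite{KMZ}. It does not increase when the arguments are composed with linear maps. Each set $\{\cT:\GR(\cT)\le q\}$ is Zariski closed. A diagonal form with $q$ non-zero entries has geometric rank $q$. For $m=2$, geometric rank is matrix rank.

We regard a polynomial in $x_1,\dots,x_m$ as an $m$-linear form whose $k$th argument is a linear functional acting in $x_k$. Let $N:=d-m$. For a linear functional $\nu$ on polynomials in one variable, put
\begin{equation}\label{eq:T0}
\cT^0_\nu(x):=\nu^{\otimes N}\Big[\Delta(x)^\theta\Delta(y)^\beta\prod_{k=1}^m\prod_{j=1}^N(x_k-y_j)^\theta\Big],
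\end{equation}
where $\nu$ acts in each $y_j$.

\begin{prop}\label{prop:GR}
We have $\cN_d\le(m+1)(\beta d+\theta\ell)$, and $\GR(\cT_\nu^0)\le(2^{m-1}-1)\cN_d$ for every $\nu$.
\end{prop}

\begin{proof}
\emph{Step 1.} For all $n$, $b^0\in\R^n$ and $\alpha$ we claim that
\begin{equation}\label{eq:exppoly}
\Delta(\lambda)^\beta\,\partial_b^\alpha B_n(b^0;\lambda)\in\mathcal U:=\sum_{\sigma\in S_n}\CC[\lambda]\,e^{b^0\cdot\sigma\lambda}.
\end{equation}
By \eqref{eq:Ddet} and \eqref{eq:P} in $n$ variables, all Taylor coefficients at $b^0$ of $\Delta(b)^p\Delta(\lambda)^\beta B_n(b;\lambda)$ lie in $\mathcal U$ when $p$ is large. Multiplication by the non-zero polynomial $\Delta(b)^p$ is injective on formal power series in $b-b^0$ with coefficients in any vector space. Apply this to the space of entire functions of $\lambda$ modulo $\mathcal U$. This proves \eqref{eq:exppoly}.

Write $\lambda=(x_1,\dots,x_m,y_1,\dots,y_N)$, and let the polynomial $H(x,y)$ be the coefficient of $e^{a\cdot x}$ in $\Delta(\lambda)^\beta B_d(a;\lambda)$. By symmetry,
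\begin{equation}\label{eq:F0H}
F_0(\mu)=\frac1{N!}\int H(x,y)\,e^{a\cdot x}\prod_kd\mu(x_k)\prod_jd\mu(y_j).
\end{equation}
Since the $a_k$ are distinct and non-zero, only the residue at $z=x$ in \eqref{eq:key} contributes to $H$. Up to a non-zero factor depending on $a$, therefore, $H$ equals
\[
\Delta(\lambda)^\beta\prod_{k=1}^m(a_k+\partial_{z_k})^{\theta-1}\Big[P(a,z)\Delta(z)\prod_{k=1}^m\prod_{j\ne k}(z_k-\lambda_j)^{-\theta}\Big]_{z=x}.
\]
This has degree at most $\beta(d-1)+\theta\ell$ in each variable. Each derivative lowers the total degree. So by \eqref{eq:P} the top homogeneous part of $H$ is a non-zero multiple of the polynomial in the brackets of \eqref{eq:T0}.

Let $M_{t,j}:=\int x^je^{tx}d\mu(x)=\partial_t^jZ_1(t;\mu)$. By \eqref{eq:F0H}, $F_0$ is a polynomial in the $M_{t,j}$ with $t\in\{0,a_1,\dots,a_m\}$ and $j<\beta d+\theta\ell$. For $\mu=(1-\chi_E)W\,dx$ these are determined by the data $\partial_t^j\fE_1(t;E;1)$ with the same ranges of $t$ and $j$. This proves the first assertion.

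\emph{Step 2.} Take a determining family with $R=\cN_d$, and use the notation of Section~\ref{sec:grad}. By \eqref{eq:exppoly}, all $F_i$ are polynomials in a finite vector $M=(M_{t,j})$, where $t$ ranges over a finite set and $j\le D$. Regard the blocks $v_k=(M_{a_k,j})_j$ and $\nu=(M_{0,j})_j$ as functionals on polynomials of degree at most $D$. Then
\[
F_0=\cT_\nu(v_1,\dots,v_m),\qquad\cT_\nu(x):=\frac1{N!}\,\nu^{\otimes N}H(x,\cdot).
\]
By \eqref{eq:miss}, $F_i$ does not involve $v_{k(i)}$ for $i\ge1$.

The functions $x^je^{tx}$ are linearly independent on $\Omega$. So the vectors $M$ of positive measures on $\Omega$ form a real convex cone with non-empty interior. Also $F_i'(\mu;x)=\sum x^je^{tx}\,\partial F_i/\partial M_{t,j}$. Lemma~\ref{lem:grad} now shows that $\nabla F_0,\dots,\nabla F_r$ are dependent at every complex $M$, while $\nabla F_1,\dots,\nabla F_r$ are independent on a non-empty Zariski open set. Near a point $M^0$ of this set, $\nabla F_0=\sum_{i=1}^rc_i\nabla F_i$ with holomorphic $c_i$. Freeze all variables except $v=(v_2,\dots,v_m)$ and take the $v_1$-component:
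\begin{equation}\label{eq:decomp}
\cT_\nu(\,\cdot\,,v_2,\dots,v_m)=\sum_{i=1}^rc_i(v)\,\nabla_{v_1}F_i(v).
\end{equation}
Each $\nabla_{v_1}F_i$ is zero or is independent of one of $v_2,\dots,v_m$.

We now take differences, as is done for the analytic rank of tensors (cf.\ \cite{Lovett}). For small $h=(h_2,\dots,h_m)$ and $\omega\in\{0,1\}^{m-1}$, put $v^\omega:=(v_k^0+\omega_kh_k)_{k\ge2}$. The equations $c_i(v^\omega)=c_i(v^0)$, for $i\le r$ and $\omega\ne0$, hold at $h=0$. So they define an analytic germ of codimension at most $(2^{m-1}-1)r$. For $h$ in this germ, sum \eqref{eq:decomp} over the points $v^\omega$ with signs $(-1)^{|\omega|}$. The right-hand side gives $0$, and the left-hand side gives $\pm\cT_\nu(\,\cdot\,,h_2,\dots,h_m)$. Thus $\GR(\cT_\nu)\le(2^{m-1}-1)R$ for a Zariski dense set of $\nu$, and hence for all $\nu$.

The same bound holds with $H(x,y)$ replaced by $t^{-\deg H}H(tx,ty)$, since this amounts to changing $\nu$ and composing with linear maps. Letting $t\to\infty$ gives the bound for $\cT_\nu^0$.
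\end{proof}

\subsection{Vertex operators}

To make $\GR(\cT^0_\nu)$ large for even $\beta\ge6$, we need a supply of functionals $\nu$.
A \emph{cluster of size $N$} consists of distinct points $y^0_1,\dots,y^0_N\in\CC$ and functionals $\eta_j$ in the span of $\delta_{y^0_j},\delta_{y^0_j}',\delta_{y^0_j}''$. We attach to it
\[
\nu:=\sum_j\eta_j,\qquad\tau(f):=(\eta_1\otimes\dots\otimes\eta_N)(\Delta^\beta f).
\]
Since $\eta_j\otimes\eta_j$ has order at most $4<\beta$, it annihilates the multiples of $(y_1-y_2)^\beta$. Hence
\begin{equation}\label{eq:polar}
\nu^{\otimes N}(\Delta^\beta f)=N!\,\tau(f)\qquad\text{for symmetric }f.
\end{equation}
This is the step that fails for $\beta=2,4$.

Let $\Lambda=\CC[p_1,p_2,\dots]$ be the ring of symmetric functions, with $p_k$ the power sums and $\partial_k=\partial/\partial p_k$. Let $\Lambda_{\le D}$ be its part of degree at most $D$. The next lemma is only a tool. It reflects the known fact that lattice vertex operators rarely generate a small Lie algebra; compare Roitman \cite{Roitman}. We give a direct proof, using Wick's theorem for one free boson \cite{Kac}.

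\begin{lem}\label{lem:dense}
Let $\beta\ge6$ be even. For every $D$ there is $N\ge1$ such that the functionals $\tau$ of the clusters of size $N$ are Zariski dense in the dual of $\Lambda_{\le D}$.
\end{lem}

\begin{proof}
Let $I_N\subset\Sym\Lambda$ be the ideal of polynomials vanishing on all $\tau$ of size $N$. It is homogeneous. It is prime, because clusters are parametrized by an irreducible variety.

\emph{Step 1: adding a point.} Take a cluster avoiding a given $y\in\CC$; such clusters are dense. Multiply each $\eta_j$ by $(y-\cdot\,)^{-\beta}$, and append a functional $\eta$ at $y$ acting in a new variable $x$. The new cluster has the functional
\begin{equation}\label{eq:add}
\tilde\tau(f)=(\tau\otimes\eta)\Big[f(y_1,\dots,y_N,x)\prod_{j=1}^N\Big(\frac{x-y_j}{y-y_j}\Big)^\beta\Big].
\end{equation}
For $\eta=\delta_y$ this is $\tau\circ S_y$, where $S_y=\exp(\sum_ky^k\partial_k)$. Taking $y=0$ gives $I_{N+1}\subset I_N$. A descending chain of prime ideals in $\Sym\Lambda_{\le D}$ stabilizes, so it suffices to prove $\bigcap_NI_N=0$.

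Fix $q\ge1$, and let $I\subset\Lambda^{\otimes q}$ be the degree $q$ part of this intersection. The operator $S_y^{\otimes q}$ preserves $I$. So does its inverse, since $S_y$ is an automorphism of each $\Lambda_{\le D}$.

Let $|y|$ be large and put $z=1/y$, $w=1/x$. If $f$ is replaced by $S_y^{-1}f$, the bracket in \eqref{eq:add} becomes $(x/y)^{\beta N}X(w,z)f$, where
\[
X(w,z):=\exp\Big(-\beta\sum_k\frac{w^k-z^k}kp_k\Big)\exp\Big(\sum_k(w^{-k}-z^{-k})\partial_k\Big).
\]
At $w=z$ we have $X=1$, $\partial_wX=-J(z)$ and $\partial_w^2X=L(z)$. Here
\[
J(z):=\sum_{k\ne0}J_kz^{-k-1},\qquad L:=\no{J^2}-J',
\]
with $J_k=k\partial_k$ and $J_{-k}=\beta p_k$ for $k>0$. Normal ordering puts the $p_k$ on the left. As $\eta$ is an arbitrary functional of order at most $2$ at $y$, for any $c_1,c_2$ we can choose it so that $\tilde\tau\circ S_y^{-1}=\tau\circ(1+c_1J(z)+c_2L(z))$. On each $f$ the right-hand side is a Laurent series converging for small $z\ne0$. It follows that
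\begin{equation}\label{eq:pres}
\text{every coefficient in $z,c_1,c_2$ of }(1+c_1J(z)+c_2L(z))^{\otimes q}\text{ preserves }I.
\end{equation}

\emph{Step 2: admissible fields.} For an operator $A$ on $\Lambda$, let $A^{(i)}$ be its action on the $i$th tensor factor, and let $\hat A:=\sum_iA^{(i)}$. Let $\fg$ be the Lie algebra of those $A$ for which $\hat A$ preserves $I$. It contains the scalars. Call a field admissible if its coefficients lie in $\fg$. Derivatives of admissible fields are admissible. So are the coefficients of the singular part of the operator product of two admissible fields, since they are given by commutators.

The linear terms in \eqref{eq:pres} show that $J$ and $L$ are admissible, and hence so is $\no{J^2}$. The quadratic terms show that the coefficients of $\sum_{i\ne j}A^{(i)}B^{(j)}$ preserve $I$ for $A,B\in\{J,L\}$. Let $A*B:=A_+B+BA_-$ be the normal product, where $A_+$ collects the nonnegative powers of $z$ and $A_-=A-A_+$. Then
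\[
\hat A*\hat B=\widehat{A*B}+\sum_{i\ne j}A^{(i)}B^{(j)},
\]
so $J*L$ and $L*L$ are admissible. The contraction of $J(z)$ with $J(w)$ is $\beta(z-w)^{-2}$, and Wick's theorem gives
\begin{align*}
J*L&=\no{J^3}-\no{JJ'},\\
L*L&=\no{J^4}+2\beta\,\no{JJ''}-2\,\no{J^2J'}+\no{(J')^2}-\tfrac23\beta J'''.
\end{align*}
The first line shows that $\no{J^3}$ is admissible. Modulo derivatives of $J$, $\no{J^2}$ and $\no{J^3}$, the second line is $\no{J^4}+(2\beta-1)\no{JJ''}$. On the other hand, the coefficient of $(z-w)^{-2}$ in the operator product of $\no{J^3}$ with itself is $9\beta(\no{J^4}+\beta\,\no{JJ''})$. Since $2\beta-1\ne\beta$, the field $\no{JJ''}$ is admissible.

\emph{Step 3: separating monomials.} If $\fg$ contains an operator that is diagonal in the monomial basis of $\Lambda$, then $I$ is graded by the corresponding eigenvalues. So $\fg$ contains the homogeneous components, for this grading, of all its elements.

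The coefficient of $z^{-4}$ in $\no{JJ''}$ is $\sum_{k>0}(2k^2+4)J_{-k}J_k$, and that of $z^{-2}$ in $\no{J^2}$ is $2\sum_{k>0}J_{-k}J_k$. Hence $\sum_kk^3p_k\partial_k\in\fg$. For this grading, the $j$th term of the coefficient $\sum_j\no{J_{k+j}J_{k-j}}$ of $\no{J^2}$ has degree $-2k^3-6kj^2$. Isolating $j=0$ gives $J_k^2\in\fg$ for all $k\ne0$. Since $[\partial_k^2,p_k^2]=4p_k\partial_k+2$, every $p_k\partial_k$ lies in $\fg$.

Using all these gradings on the coefficients of $\no{J^3}$, we find $p_k\partial_i\partial_j\in\fg$ whenever $k\notin\{i,j\}$. If $Q$ is a monomial in the $\partial$'s that does not contain $\partial_k$, then $[\partial_kQ,p_k\partial_i\partial_j]=Q\partial_i\partial_j$. Starting from $\partial_k\in\fg$ and using induction on the degree, we see that $\fg$ contains every polynomial $Q(\partial)$.

If $Q(0)=0$, then $Q(\partial)$ is locally nilpotent, so $(e^{Q(\partial)})^{\otimes q}$ preserves $I$. The constant term functional $\tau_0$ comes from the cluster $\delta_0$. So $I$ vanishes at all multiples of the functionals $\tau_0\circ e^{Q(\partial)}$. On $\Lambda_{\le D}$ these include all functionals with $\tau(1)\ne0$, as one sees by taking a formal logarithm. Hence $I=0$.
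\end{proof}

\subsection{Tensors of large geometric rank}

\begin{prop}\label{prop:large}
If $\beta=4$ and $m=2$, then $\GR(\cT_\nu^0)=N+3$ for some $\nu$. If $\beta\ge6$ is even and $m\ge2$, there is $N_0=N_0(\beta,m)$ such that, for every $N$, $\GR(\cT_\nu^0)\ge\lfloor N/N_0\rfloor$ for some $\nu$.
\end{prop}

\begin{proof}
In the first case take $\nu=\sum_{i=0}^N\delta_{h_i}$ with distinct real $h_i$, and let $Q(x)=\prod_i(x-h_i)^2$. With suitable $c_i>0$,
\[
\frac{\cT_\nu^0(x_1,x_2)}{Q(x_1)Q(x_2)}=\sum_{i=0}^Nc_i\Big(\frac1{x_1-h_i}-\frac1{x_2-h_i}\Big)^2.
\]
This is a non-degenerate bilinear expression in the $N+3$ linearly independent functions $1$, $(x-h_i)^{-1}$ and $\sum_ic_i(x-h_i)^{-2}$. So its rank is $N+3$.

Now let $\beta\ge6$. We first construct one suitable cluster and then use many small copies of it. Let $V$ be the span of the functionals that extract the coefficient of a negative power of $\xi$ from a Laurent series at $\xi=0$. Put $\psi(\xi;y):=\prod_j(1-y_j/\xi)^\theta$. We look for a cluster with $\tau(1)\ne0$, and for $v_1,\dots,v_m\in V$ acting in $\xi_1,\dots,\xi_m$, such that
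\begin{gather}
\cT(v_1,\dots,v_m):=v_1\cdots v_m\,\tau\Big[\Delta(\xi)^\theta\prod_{k=1}^m\psi(\xi_k;y)\Big]\ne0,\label{eq:C1}\\
\Big(\prod_{k\in S}v_k\Big)\,\tau\Big[g\prod_{k\in S}\psi(\xi_k;y)\Big]=0.\label{eq:C2}
\end{gather}
Condition \eqref{eq:C2} is required for all non-empty proper subsets $S\subset\{1,\dots,m\}$, and for all polynomials $g$ in $(\xi_k)_{k\in S}$ and $y$ that are symmetric in $y$ and have degree at most $\theta\ell$. It amounts to at most $R_0$ multilinear equations, where $R_0$ depends only on $\beta$ and $m$. Put $\kappa:=R_0+1$ and $\kappa':=\kappa+R_0\kappa^{m-2}$.

\emph{Step 1: the cluster.} The form $\cT$ is given by $\Delta(\xi)^\theta\varphi(1/\xi_1,\dots,1/\xi_m)$, where
\[
\varphi(u)=\tau\Big[\exp\Big(-\theta\sum_k\frac{p_k(u)p_k(y)}k\Big)\Big].
\]
As $\tau$ ranges over the dual of $\Lambda_{\le D}$, the Taylor polynomial of degree $D$ of $\varphi$ ranges over all symmetric polynomials of degree at most $D$.

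Choose distinct positive multiples $e_{k,i}$ and $e_{\mathbf i}$ of $\theta m$, for $2\le k\le m$, $1\le i\le\kappa'$ and $\mathbf i=(i_2,\dots,i_m)\in\{1,\dots,\kappa'\}^{m-1}$. Let $v_k^i\in V$ extract the coefficient of $\xi^{\theta(k-1)-e_{k,i}}$, and let $v_1^{\mathbf i}\in V$ extract that of $\xi^{-e_{\mathbf i}}$. Consider the square matrix
\begin{equation}\label{eq:matrix}
\big[\cT(v_1^{\mathbf j},v_2^{i_2},\dots,v_m^{i_m})\big]_{\mathbf j,\mathbf i}.
\end{equation}
Suppose that $\varphi$ is the sum over $\mathbf i$ of the monomial symmetric polynomials with exponents $(e_{\mathbf i},e_{2,i_2},\dots,e_{m,i_m})$. Comparing exponents modulo $\theta m$, we see that only the monomial $\prod_k\xi_k^{\theta(k-1)}$ of $\Delta(\xi)^\theta$ contributes, and \eqref{eq:matrix} is the identity matrix. So the determinant of \eqref{eq:matrix} is a non-zero polynomial on the dual of some $\Lambda_{\le D}$. By Lemma~\ref{lem:dense} there is a cluster, of some size $N_0$, for which this determinant and $\tau(1)$ are both non-zero. We fix it.

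\emph{Step 2: the functionals.} For $k=2,\dots,m$ in turn, choose a $\kappa$-dimensional subspace $U_k$ of the span of the $v_k^i$ such that the equations \eqref{eq:C2} with $1\notin S$ and $\max S=k$ hold on $\prod_{j\in S}U_j$. This is possible, because they impose at most $R_0\kappa^{m-2}$ linear conditions on $v_k$.

The equations with $1\in S$, required on all of $\prod_{j\in S\setminus\{1\}}U_j$, impose at most $R_0\kappa^{m-2}<\kappa^{m-1}$ linear conditions on $v_1$. As $v_2,\dots,v_m$ run through bases of $U_2,\dots,U_m$, the $\kappa^{m-1}$ forms $\cT(\,\cdot\,,v_2,\dots,v_m)$ are linearly independent, since \eqref{eq:matrix} is invertible. So one of them is non-zero at a $v_1$ that satisfies all the conditions. This gives \eqref{eq:C1} and \eqref{eq:C2}.

\emph{Step 3: many copies.} Write $N=qN_0+q'$ with $0\le q'<N_0$, and choose distinct points $h_1,\dots,h_q,h'_1,\dots,h'_{q'}$. For small $\epsilon>0$ form a cluster of size $N$ from the images of our cluster under the $q$ maps $y\mapsto h_i+\epsilon y$, together with the $\delta_{h'_j}$. Let $\nu_\epsilon$ be the sum of its functionals. Put $Q(x):=\prod_i(x-h_i)^{\theta N_0}\prod_j(x-h'_j)^\theta$, and define functionals on polynomials $f$ by
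\[
w_k^i(f):=v_k\big[(f/Q)(h_i+\epsilon\xi)\big],\qquad1\le i\le q.
\]
Let $y^i$ denote the variables of the $i$th copy. By \eqref{eq:T0} and \eqref{eq:polar}, up to a non-zero factor independent of $i_1,\dots,i_m$,
\begin{equation}\label{eq:entry}
\cT^0_{\nu_\epsilon}(w_1^{i_1},\dots,w_m^{i_m})=v_1\cdots v_m\,\tau^{\otimes q}\Big[\Delta(x)^\theta\,\Phi(\epsilon\xi,\epsilon y^1,\dots,\epsilon y^q)\prod_{k=1}^m\psi(\xi_k;y^{i_k})\Big].
\end{equation}
Here $x_k=h_{i_k}+\epsilon\xi_k$. The function $\Phi$ collects the factors of $\Delta(y)^\beta$ that do not lie within one copy, and the factors $\big(1-\epsilon y^i_j/(x_k-h_i)\big)^\theta$ with $i\ne i_k$. It is holomorphic and non-zero at the origin, and symmetric in each $y^i$.

Expand $\Delta(x)^\theta\Phi$ in $\epsilon$. The coefficient of $\epsilon^p$ is a homogeneous polynomial of degree $p$. If $i_1,\dots,i_m$ are not all equal, then \eqref{eq:C2} with $S=\{k:i_k=i_1\}$ annihilates all terms with $p\le\theta\ell$. So \eqref{eq:entry} is $O(\epsilon^{\theta\ell+1})$. If they are all equal, then $\Delta(x)^\theta=\epsilon^{\theta\ell}\Delta(\xi)^\theta$, and \eqref{eq:entry} equals
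\[
\epsilon^{\theta\ell}\,\Phi(0)\,\tau(1)^{q-1}\,\cT(v_1,\dots,v_m)+O(\epsilon^{\theta\ell+1}).
\]
After normalization, the restriction \eqref{eq:entry} therefore converges as $\epsilon\to0$ to a diagonal form with $q$ non-zero entries. Hence $\GR(\cT^0_{\nu_\epsilon})\ge q$ for small $\epsilon$.
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:pf}]
At $s=0$ the left-hand side of \eqref{eq:pfZ} is non-zero, because $Z_n$ and $Z_d(a)$ are positive. Divide \eqref{eq:pfZ} by its value at $s=0$ and use \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) If $\fE_j(E;1)=0$ for some $j\ge1$, then $(1-\chi_E)W=0$ almost everywhere, and all gap probabilities of $E$ vanish. Otherwise we may divide by these rank $0$ data. For $\beta=2$, formula \eqref{eq:BW} then uses $m(m+1)$ data of rank at most $1$. For $\beta=4$, formula \eqref{eq:main} and Proposition~\ref{prop:local} use at most $1+m(\ell+1)+\ell(\ell+1)^2$ data of rank at most $2<m$.

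(b) The upper bound is in Proposition~\ref{prop:GR}. Propositions~\ref{prop:GR} and~\ref{prop:large} give $\cN_d\ge d+1$ for $\beta=4$, $m=2$. For even $\beta\ge6$ they give
\[
\cN_d\ge\frac1{2^{m-1}-1}\Big\lfloor\frac{d-m}{N_0}\Big\rfloor.
\]
Also $\cN_d\ge1$, since the gap probability is not constant in $E$. Together these give $\cN_d\ge cd$ for all $d\ge m$.

(c) This is Proposition~\ref{prop:mono}.
\end{proof}

\end{document}
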